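# When Complexity Separation Is Impossible: Optimal Trade-offs for Composite Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem $\min_x\max_y p(x)+R(x,y)-q(y)$ with smooth convex $p,q$, when strong convexity and strong concavity are required only of the sum. In minimization, gradient sliding tolerates a nonconvex summand at no cost. We show that saddle point problems behave differently. Let $\kappa_p,\kappa_q$ be the condition numbers of the composites. One algorithm needs only $\mathcal O(\sqrt{\kappa_p}\log\frac1\varepsilon)$ gradients of $p$, and another needs only $\mathcal O(\sqrt{\kappa_q}\log\frac1\varepsilon)$ gradients of $q$. Yet every randomized algorithm needs $\Omega(\sqrt{\kappa_p\kappa_q}\log\frac1\varepsilon)$ gradients of one of them, even if gradients of $R$ are free. More generally, we determine all sufficient budgets for the three oracles, up to absolute constants, in terms of how far $R$ is from being convex-concave. Optimal complexity separation is possible exactly when at least one of the two convexity defects of $R$ is at most a constant multiple of the corresponding strong convexity parameter.

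## 1 Introduction

This paper concerns the composite saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y):=p(x)+R(x,y)-q(y).\tag{1}$$
The three terms are smooth with constants $L_p,L_R,L_q$, and each has its own gradient oracle. The composites $p,q$ are convex. The sum $F$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. We write
$$\kappa_p=L_p/\mu_x,\qquad \kappa_q=L_q/\mu_y,\qquad \kappa_R=L_R/\sqrt{\mu_x\mu_y}.$$

### 1.1 Convexity of the Summands and Separation of Complexities

Omitting the factor $\log\frac1\varepsilon$, the numbers of calls to $\nabla p,\nabla q,\nabla R$ must be at least of order
$$\sqrt{\kappa_p},\qquad\sqrt{\kappa_q},\qquad\kappa_R.\tag{2}$$
The goal of complexity separation is to attain these bounds in a single run. Anonymous (n.d.) and Borodich et al. (2023) separate $\nabla R$ from the pair $\nabla p,\nabla q$. Kovalev & Borodich (2024) separate all three oracles for bilinear coupling, and Podlipnova et al. (2026) do so for general convex-concave coupling.

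All these works require the coupling to be convex-concave by itself. However, Anonymous (n.d., Section 3.1) derives the algorithm by analogy with minimizing $u+v$ when only the sum is assumed strongly convex. In minimization, optimal separation does survive when one summand is nonconvex (Kovalev et al., 2022). This raises the following question.

*Can the complexities in (1) still be separated if only the sum is convex-concave?*

### 1.2 Why the Question Matters

**Nonconvex composites.** Suppose that $R$ is strongly convex-strongly concave, but the regularizers $p,q$ are only weakly convex. Moving multiples of $\|x\|^2$ and $\|y\|^2$ between the terms gives our setting, and this change is reversible.

**Distributed optimization under similarity.** Suppose that workers hold $F_i=f_i(x)+C(x,y)-g_i(y)$, with a common coupling $C$. The server holds $R=F_1$ and wants a saddle point of the average of the $F_i$. The composites are then $\bar f-f_1$ and $\bar g-g_1$, where bars denote averages. Their gradients require communication. Similarity makes their smoothness constants small, but it does not make them convex.

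### 1.3 Main Contributions

Let $\chi_x,\chi_y\ge1$ be the relative convexity defects of $R$, defined in Section 2. They equal $1$ in the setting of earlier work and can be as large as $\kappa_p,\kappa_q$.

- **Lower bound.** However many times a randomized method calls $\nabla R$, its numbers of calls to $\nabla p,\nabla q$ satisfy
$$\frac{N_p}{\sqrt{\chi_y\kappa_p}}+\frac{N_q}{\sqrt{\chi_x\kappa_q}}=\Omega\Big(\log\frac1\varepsilon\Big).$$
- **Two optimal algorithms.** Each attains two of the bounds (2). Every method is dominated by one of the two, on all three oracles at once, up to an absolute constant.
- **Bilinear coupling.** If $x$ and $y$ interact bilinearly, all bounds (2) are attained together, whatever the defects. The obstruction is therefore nonlinear.

| Setting | Reference | $\nabla p$ | $\nabla q$ | $\nabla R$ |
|---|---|---|---|---|
| No defects | Borodich et al. (2023) | $\sqrt{\kappa_p+\kappa_q}$ | $\sqrt{\kappa_p+\kappa_q}$ | $\sqrt{\kappa_p+\kappa_q}+\kappa_R$ |
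| No defects | Podlipnova et al. (2026) | $\sqrt{\kappa_p}$ | $\sqrt{\kappa_q}$ | $\kappa_R$ |
| Any defects | **Theorem 1**, first method | $\sqrt{\kappa_p}$ | $\sqrt{\chi_x\kappa_q}$ | $\kappa_R$ |
| Any defects | **Theorem 1**, second method | $\sqrt{\chi_y\kappa_p}$ | $\sqrt{\kappa_q}$ | $\kappa_R$ |
| Any defects, bilinear | **Theorem 4** | $\sqrt{\kappa_p}$ | $\sqrt{\kappa_q}$ | $\kappa_R$ |

Table 1: Oracle calls, without constants and $\log\frac1\varepsilon$. The first row omits one further logarithm.

## 2 Notation and Assumptions

We write $z=(x,y)$, $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$ and $V_F=(\nabla_xF,-\nabla_yF)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $(a,b)$-SCSC if it is $a$-strongly convex in $x$ and $b$-strongly concave in $y$. The saddle point of $F$ is $z^*$.

**Assumption 1.** *The functions $p$ and $q$ are convex, and are $L_p$-smooth and $L_q$-smooth respectively.*

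**Assumption 2.** *The function $R$ is $L_R$-smooth, and $F$ is $(\mu_x,\mu_y)$-SCSC with $\mu_x,\mu_y>0$.*

**Assumption 3.** *The function $R+\frac{\delta_x}2\|x\|^2-\frac{\delta_y}2\|y\|^2$ is $(\mu_x,\mu_y)$-SCSC, where $\delta_x,\delta_y\ge0$.*

To exclude degenerate cases, we take $L_p\ge4\mu_x$, $L_q\ge4\mu_y$ and $L_R\ge8\max\{\mu_x,\mu_y\}$.

Assumption 3 only introduces parameters. It follows from the other two with $\delta_x=\min\{L_p,2L_R\}$ and $\delta_y=\min\{L_q,2L_R\}$. We therefore take $\delta_x,\delta_y$ no larger than these values, and put
$$\chi_x=\max\{1,\delta_x/\mu_x\},\qquad\chi_y=\max\{1,\delta_y/\mu_y\}.$$

**Definition 1.** *Fix the parameters above. A budget $(N_p,N_q,N_R)$ is $\varepsilon$-sufficient if some randomized method does the following on every instance, in every dimension. It makes at most $N_p,N_q,N_R$ calls to $\nabla p,\nabla q,\nabla R$, at arbitrary points. With probability at least $2/3$, it returns $z$ with $\|z-z^*\|_\mu\le\varepsilon\|z^*\|_\mu$.*

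Throughout, $0<\varepsilon\le1/4$. We use one external complexity result: for an absolute constant $c>0$, every $\varepsilon$-sufficient budget satisfies, coordinatewise,
$$(N_p,N_q,N_R)\ge c\,(\sqrt{\kappa_p},\sqrt{\kappa_q},\kappa_R)\log\tfrac1\varepsilon.\tag{3}$$
This holds already for $\delta_x=\delta_y=0$. It is Theorem 2.3 of Podlipnova et al. (2026), applied with bilinear coupling of norm at most $L_R/2$, after moving $\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ into $R$.

## 3 Optimal Algorithms

### 3.1 Idea

Rescale the variables so that $\mu_x=\mu_y=1$. Then $V_F$ is $1$-strongly monotone, so $\|z-z^*\|\le\|V_F(z)\|$. Call $z$ a **step for $F$ from $z^0$** if
$$\|V_F(z)\|\le\tfrac14\|z-z^0\|.\tag{4}$$
A step satisfies $\|z-z^*\|\le\frac13\|z^0-z^*\|$, so $\mathcal O(\log\frac1\varepsilon)$ steps solve (1).

We reduce a step for $F$ to steps for better conditioned problems. The tool is Algorithm 1, a constant-parameter variant of the asymmetric accelerated step of Podlipnova et al. (2026). Its analysis rests on partial conjugation, as in Kovalev & Gasnikov (2022). Our observation is that it needs only a splitting $F=f(x)+H(x,y)$ with $f$ convex and $H$ strongly convex-strongly concave.

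---
**Algorithm 1**

**Input:** $z^0=z_f^0$, $\alpha\in(0,1]$, a splitting $F=f+H$, and $u^0=\nabla_xH(z^0)$.

**For** $k=0,1,\dots$:

1. Find a step $\hat z^{k+1}$ from $z^k$ for
$$\begin{aligned}\mathcal A^k(x,y)={}&f\big((1-\alpha)x_f^k+\alpha x\big)+H\big(x,(1-\alpha)y_f^k+\alpha y\big)-(1-\alpha)\langle u^k,x\rangle\\&-\tfrac{\alpha(1-\alpha)}2\|y-y_f^k\|^2+\tfrac12\|x-x^k\|^2-\tfrac12\|y-y^k\|^2.\end{aligned}$$
2. Set $z^{k+1}=\hat z^{k+1}-V_{\mathcal A^k}(\hat z^{k+1})$.
3. Set $z_f^{k+1}=(1-\alpha)z_f^k+\alpha\hat z^{k+1}$ and $u^{k+1}=\nabla_xH(\hat x^{k+1},y_f^{k+1})$.
---

The choice $f=p$ improves the conditioning of both composites, but it requires a small defect in $x$. The choice $f=0$ is always allowed, but it improves only one composite. We therefore first use $f=0$, with the players exchanged, to remove the defect in $x$. This phase makes no progress on $q$, which explains the factor $\sqrt{\chi_x}$ in Table 1.

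### 3.2 Convergence and Complexity

**Lemma 1.** *Let $F=f+H$ be $(1,1)$-SCSC, with $f$ smooth and convex and $H$ smooth and $(\frac12,1)$-SCSC. Then Algorithm 1 satisfies*
$$\|z^k-z^*\|^2\le3(1-\alpha/4)^k\|V_F(z^0)\|^2.$$

Define the two vectors
$$\mathbf b_1=\big(\sqrt{\kappa_p},\ \sqrt{\chi_x\kappa_q},\ \kappa_R\big),\qquad\mathbf b_2=\big(\sqrt{\chi_y\kappa_p},\ \sqrt{\kappa_q},\ \kappa_R\big).$$

**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–3, both $C\mathbf b_1\log\frac1\varepsilon$ and $C\mathbf b_2\log\frac1\varepsilon$ are $\varepsilon$-sufficient. The corresponding methods are deterministic.*

The proofs are in Appendices A.1 and A.2.

## 4 Lower Bound

### 4.1 Idea

The hard instance is a ladder. Its rungs are pairs $(x_j,y_j)$. Consecutive rungs are joined by a path of about $\sqrt{\kappa_p/\chi_x}$ quadratic terms in $p$, and by a path of about $\sqrt{\kappa_q/\chi_y}$ quadratic terms in $q$.

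The function $R$ also joins consecutive rungs, through a nonlinear link. Near the solution the link acts as a bilinear term, so the solution decays only over about $\sqrt{\chi_x\chi_y}$ rungs. When the next rung is zero, the link reveals nothing about it. Links with this property were introduced by Podlipnova et al. (2026) to bound the number of coupling gradients.

We place the curvature that makes the link convex-concave entirely in $p$ and $q$. Calls to $\nabla R$ then make no progress at all. To reach the next rung, a method must walk the whole $p$-path or the whole $q$-path.

### 4.2 The Sufficient Budgets

**Theorem 2.** *There is an absolute constant $c>0$ such that, under Assumptions 1–3, every $\varepsilon$-sufficient budget satisfies*
$$\frac{N_p}{\sqrt{\chi_y\kappa_p}}+\frac{N_q}{\sqrt{\chi_x\kappa_q}}\ge c\log\frac1\varepsilon,\tag{5}$$
*whatever the value of $N_R$.*

The proof is in Appendix A.3. One of the two summands in (5) is at least $\frac c2\log\frac1\varepsilon$. Together with (3) and Theorem 1, this gives our main result.

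**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. A budget is $\varepsilon$-sufficient if it is coordinatewise at least $C\mathbf b_i\log\frac1\varepsilon$ for some $i\in\{1,2\}$, and only if it is coordinatewise at least $c\,\mathbf b_i\log\frac1\varepsilon$ for some $i\in\{1,2\}$.*

*In particular, the three bounds (2) are attainable together if and only if $\min\{\chi_x,\chi_y\}=\mathcal O(1)$.*

**No information on the defects.** Suppose that only Assumptions 1 and 2 are imposed and $L_R\ge\max\{L_p,L_q\}$. Then $\chi_x=\kappa_p$ and $\chi_y=\kappa_q$, so
$$N_p+N_q=\Omega\big(\sqrt{\kappa_p\kappa_q}\log\tfrac1\varepsilon\big).$$
For $\kappa_p=\kappa_q=\kappa$, the orders $(\sqrt\kappa,\kappa)$ and $(\kappa,\sqrt\kappa)$ are attainable. No compromise such as $(\kappa^{0.99},\kappa^{0.99})$ is attainable.

## 5 Discussion and Related Works

### 5.1 Convex-concave coupling

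The closest work is Podlipnova et al. (2026). Their Theorem 2.2 already gives the case $\delta_x=\delta_y=0$ of Theorem 1, with finer blockwise constants for $R$. Our recursion follows their general pattern of relative-accuracy subproblems in which oracles are successively switched off. Their method requires a convex-concave coupling, whereas ours covers arbitrary defects.

Their three lower bounds each concern one oracle, and one algorithm attains all of them. No collection of such bounds can imply (5), because Theorem 1 shows that each oracle separately still has the complexity (2).

### 5.2 Similarity

In the distributed example of Section 1.2, let both composites be $\delta$-smooth and let $\mu_x=\mu_y=\mu$. For minimization, $\mathcal O(\sqrt{\delta/\mu}\log\frac1\varepsilon)$ rounds suffice (Kovalev et al., 2022). For saddle point problems the corresponding factor is $\delta/\mu$ when workers may have different couplings (Beznosikov et al., 2021).

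Theorem 2 shows that $\Omega(\frac\delta\mu\log\frac1\varepsilon)$ composite gradients are needed even when the coupling is shared. If the shared coupling is bilinear, Theorem 4 in Appendix B restores the square root.

## References

Anonymous. Near-optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. Manuscript under review, n.d.

A. Beznosikov, G. Scutari, A. Rogozin, A. Gasnikov. Distributed saddle-point problems under data similarity. *NeurIPS*, 2021.

E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

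D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.

I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Missing Proofs

### A.1 Proof of Lemma 1

The algorithm is invariant under translations and under moving a linear function of $x$ between $f$ and $H$. We may therefore assume that $z^*=0$ and that $f$, $H$ and their gradients vanish at $0$.

Put $e(x,y)=\langle\nabla_xH(x,y),x\rangle-H(x,y)$. Then $f\ge0$ and $e(x,y)\ge-H(0,y)\ge0$. For any $z,z'$,
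$$H(z')+\langle\nabla_xH(z'),x-x'\rangle+\tfrac14\|x-x'\|^2\le H(x,y')\le H(z)+\langle\nabla_yH(z),y'-y\rangle-\tfrac12\|y-y'\|^2.$$
Rearranging gives
$$e(z)-e(z')\le\langle\nabla_xH(z)-\nabla_xH(z'),x\rangle-\langle\nabla_yH(z),y-y'\rangle-\tfrac14\|x-x'\|^2-\tfrac12\|y-y'\|^2.\tag{6}$$

Let $\hat x^0=x^0$ and $E^k=f(x_f^k)+e(\hat x^k,y_f^k)$. Write $\hat z=\hat z^{k+1}$ and $g=z^k-z^{k+1}$. Differentiating $\mathcal A^k$ gives
$$g_x=\alpha\nabla f(x_f^{k+1})+u^{k+1}-(1-\alpha)u^k,\qquad g_y=\alpha\big(\hat y-y_f^{k+1}-\nabla_yH(\hat x,y_f^{k+1})\big).$$
Apply (6) at $z=(\hat x,y_f^{k+1})$, with weight $1-\alpha$ for $z'=(\hat x^k,y_f^k)$ and weight $\alpha$ for $z'=0$. Add the convexity inequality $f(x_f^{k+1})-(1-\alpha)f(x_f^k)\le\alpha\langle\nabla f(x_f^{k+1}),\hat x\rangle$. We obtain
$$\begin{aligned}E^{k+1}-(1-\alpha)E^k&\le\langle g,\hat z\rangle-\alpha\langle\hat y-y_f^{k+1},\hat y\rangle-\tfrac\alpha4\|\hat x\|^2-\tfrac\alpha2\|y_f^{k+1}\|^2\\&\le\langle g,\hat z\rangle-\tfrac\alpha4\|\hat z\|^2.\end{aligned}$$
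Next,
$$2\langle g,\hat z\rangle=\|z^k\|^2-\|z^{k+1}\|^2+\|z^{k+1}-\hat z\|^2-\|\hat z-z^k\|^2,$$
and $\|z^{k+1}-\hat z\|\le\frac14\|\hat z-z^k\|$ by (4). Hence $\Psi^k=2E^k+\|z^k\|^2$ satisfies
$$\Psi^{k+1}\le2(1-\alpha)E^k+\|z^k\|^2-\tfrac\alpha2\big(\|\hat z\|^2+\|\hat z-z^k\|^2\big)\le(1-\tfrac\alpha4)\Psi^k.$$
Finally, (6) with $z'=0$ and convexity of $f$ give $E^0\le\langle V_F(z^0),z^0\rangle$. Since $\|z^0\|\le\|V_F(z^0)\|$, we get $\Psi^0\le3\|V_F(z^0)\|^2$. ∎

### A.2 Proof of Theorem 1

A problem has **type** $\tau=(P,Q,A,B,r,r')$ if it has the form
$$F=p+R-q+\tfrac s2\|x\|^2-\tfrac t2\|y\|^2$$
with known $s,t$, and the following conditions hold.

- The function $F$ is $(1,1)$-SCSC.
- The functions $p,q$ are convex, and are $P$-smooth and $Q$-smooth.
- The function $R(x/\sqrt A,y/\sqrt B)$ is $1$-smooth.
- The function $F-p-\frac{1-r}2\|x\|^2$ is convex in $x$, and $F+q+\frac{1-r'}2\|y\|^2$ is concave in $y$.

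Known affine terms are absorbed into $R$. Increasing an entry of $\tau$ enlarges the class. After rescaling, problem (1) has type
$$(\kappa_p,\ \kappa_q,\ L_R/\mu_x,\ L_R/\mu_y,\ \delta_x/\mu_x,\ \delta_y/\mu_y).\tag{7}$$

For $K\in\{1,4,16,\dots\}$, define four reductions with factor $K$.

| Reduction | Requirement | Entries divided by $K^2$ |
|---|---|---|
| $\mathsf Y_0$ | none | $Q,B,r'$ |
| $\mathsf Y$ | $r\le1/2$ | $P,Q,B,r'$ |
| $\mathsf X_0$ | none | $P,A,r$ |
| $\mathsf X$ | $r'\le1/2$ | $P,Q,A,r$ |

**Lemma 2.** *For each reduction, a step for a problem of type $\tau$ can be computed with $\mathcal O(K)$ steps for problems of the reduced type and $\mathcal O(K)$ gradients of each term. The terms of the new problems are the old terms composed with known affine maps, up to known affine summands.*

*Proof.* By symmetry, consider $\mathsf Y_0$ with $f=0$ and $\mathsf Y$ with $f=p$. Lemma 1 applies in both cases. Take $\alpha=1/K$.

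The function $\mathcal A^k$ has the reduced type. Indeed, it is a convex-concave function plus the two proximal terms, so it is $(1,1)$-SCSC. The variable $y$ is multiplied by $\alpha$ in $q$ and $R$, and for $\mathsf Y$ so is $x$ in $p$. The condition involving $r$ is inherited. After $q$ is removed, the modulus of concavity in $y$ is at least $\alpha^2(1-r')+1\ge1-\alpha^2r'$.

We now use induction on $K$, the case $K=1$ being trivial. For a point $\bar z$, consider
$$F+\tfrac{15}2\|x-\bar x\|^2-\tfrac{15}2\|y-\bar y\|^2.$$
In the variable $4z$ this problem has type $\tau/16$. Its reduction with factor $K/4$ lies in the required reduced class. The induction hypothesis therefore provides a point $z=\mathcal S(\bar z)$ with
$$\|V_F(z)+15(z-\bar z)\|\le4\|z-\bar z\|.$$
The operator on the left is $16$-strongly monotone, so
$$16\|z-z^*\|\le4\|z-\bar z\|+15\|\bar z-z^*\|.$$
It follows that $\|z-z^*\|\le2\|\bar z-z^*\|$, and hence
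$$\|V_F(\mathcal S(\bar z))\|\le19\|z-\bar z\|\le57\|\bar z-z^*\|.\tag{8}$$

Let $D=\|z^0-z^*\|$. Run $100K$ iterations of Algorithm 1 from $\mathcal S(z^0)$. By Lemma 1 and (8), the result $z'$ satisfies $\|z'-z^*\|\le10^{-3}D$. Then $z''=\mathcal S(z')$ satisfies $\|V_F(z'')\|\le0.057D$, and so $\|z''-z^0\|\ge0.943D$. Thus $z''$ is a step from $z^0$.

The cost obeys $T(K)\le2T(K/4)+\mathcal O(K)$, which gives $T(K)=\mathcal O(K)$. ∎

Call $p$ **small** if $P\le1/16$, $q$ small if $Q\le1/16$, and $R$ small if $A,B\le1/16$.

**Lemma 3.** *If a term is small, a step can be computed with one gradient of that term and two steps for a problem of the same type in which that term is a known quadratic.*

*Proof.* Replace the term by the corresponding function among
$$\langle\nabla p(x^0),x\rangle+\tfrac P2\|x-x^0\|^2,\qquad\langle\nabla q(y^0),y\rangle+\tfrac Q2\|y-y^0\|^2,$$
$$\langle\nabla R(z^0),z\rangle+\tfrac A2\|x-x^0\|^2-\tfrac B2\|y-y^0\|^2.$$
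The new objective $\tilde F$ differs from $F$ by a convex-concave function and has the same type. Also, $\|V_F(z)-V_{\tilde F}(z)\|\le\frac18\|z-z^0\|$.

Take consecutive steps $z^1,z^2$ for $\tilde F$, starting from $z^0$. Strong monotonicity gives
$$\|z^2-z^1\|\le\tfrac14\|z^2-z^1\|+\tfrac14\|z^1-z^0\|,$$
so $\|z^2-z^1\|\le\frac12\|z^2-z^0\|$. Hence $\|V_{\tilde F}(z^2)\|\le\frac18\|z^2-z^0\|$, and $z^2$ is a step for $F$. ∎

**Proof of Theorem 1.** Let $[u]$ be the least $K\in\{1,4,16,\dots\}$ with $K^2\ge16u$. Below, $P,Q,A,B,r,r'$ are the initial values (7). They satisfy $r\le2A$ and $r'\le2B$. Nest the reductions in this order:

1. Apply $\mathsf X_0$ with total factor $[r]$. This makes $\mathsf Y$ available.
2. Apply $\mathsf Y$ with total factor $[B]$. This makes $\mathsf X$ available.
3. Apply $\mathsf X$ until all three terms are small.

Whenever a term first becomes small, split the current reduction at that factor and apply Lemma 3. Deeper levels never call the oracle of that term. The innermost problem is a known quadratic and is solved exactly.

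There are at most six reductions and three uses of Lemma 3. The number of calls to an oracle is therefore at most an absolute constant times the product of the factors used before its term becomes small.

- All three phases reduce $P$, so the product for $p$ is $[P]=\mathcal O(\sqrt{\kappa_p})$.
- Phases 2 and 3 reduce $Q$, so the product for $q$ is at most $[r][Q]=\mathcal O(\sqrt{\chi_x\kappa_q})$.
- Phase 2 reduces $B$, and phases 1 and 3 reduce $A$. The product for $R$ is at most $[B]\max\{[r],[A]\}=\mathcal O(\kappa_R)$.

Taking $\mathcal O(\log\frac1\varepsilon)$ steps from the origin gives $\mathbf b_1$. Exchanging the players gives $\mathbf b_2$. ∎

### A.3 Proof of Theorem 2

We first construct the link. Here "homogeneous" means positively homogeneous of degree two.

**Lemma 4.** *There are absolute constants $\beta\ge1$, $\Lambda\ge\beta^2$ and homogeneous $\Lambda$-smooth functions $G(a,a',b,b')$ and $W(u,v)$ such that $G$ and*
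$$\Phi=\tfrac\beta2(a-a')^2+G-\tfrac\beta2(b-b')^2$$
*have the following properties.*

*(i) The function $\Phi-\frac12(a-a')^2+\frac12(b-b')^2$ is convex in $(a,a')$ and concave in $(b,b')$.*

*(ii) If $a'=b'=0$, then $\partial_{a'}G=\partial_{b'}G=0$.*

*(iii) If $a/2<a'<2a$ and $b/2<b'<2b$, then $\Phi=ab'-a'b+W(a-a',b-b')$.*

*Proof.* Let $u_+=\max\{u,0\}$ and $\phi(u,v)=u_+^3v/(u^2+v^2)$, with $\phi(0,0)=0$. This function is homogeneous and is $C^2$ away from the origin. It is therefore $\ell$-smooth for an absolute constant $\ell$. The function
$$h(u,v)=\phi(u,v)+\phi(-u,-v)=\frac{u^3v}{u^2+v^2}$$
satisfies $h(u,v)+h(v,u)=uv$. Put $M=12\ell+1$, $\beta=3M$, and
$$\begin{aligned}S(a,a',v)&=3\phi(a-a',v)-\phi(a'-a,-v)-2\phi(a-2a',v)+2\phi(-a,-v),\\
\omega(a,a')&=\tfrac12\big[(a-a')^2+(a-2a')_+^2+(-a)_+^2+(a'-2a)_+^2\big],\\
\Phi&=ab'-a'b+S(a,a',b-b')-S(b,b',a-a')+M\omega(a,a')-M\omega(b,b').\end{aligned}$$
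This defines $G$. Exchanging $(a,a')$ with $(b,b')$ changes the sign of $\Phi$, so it suffices to check (i) and (ii) for the first pair.

For (i), fix $b,b'$. The two $S$-terms are a sum of three functions of one variable. The first is a $12\ell$-smooth function of $a-a'$. The other two are $2\ell$-smooth functions of $a-2a'$ and of $-a$, and they vanish for negative arguments. The first three summands of $M\omega$ make these functions convex, with $\frac12(a-a')^2$ to spare.

For (ii), direct computation gives
$$S(a,0,v)=h(a,v),\qquad\partial_{a'}S(a,0,v)=\partial_1h(a,v),\qquad\partial_{a'}\omega(a,0)=-3a.$$
Thus, at $a'=b'=0$,
$$\partial_{a'}\Phi=-b+\partial_1h(a,b)+\partial_2h(b,a)-\beta a=-\beta a,$$
which means that $\partial_{a'}G=0$.

In (iii), the numbers $a-2a'$, $-a$, $a'-2a$ and their analogues for $b$ are negative. Apart from $ab'-a'b$, only terms depending on $(a-a',b-b')$ remain. Their sum is $W$. Finally, take $\Lambda$ large enough. ∎

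**Step 1: Scaling.** Put $\Gamma=14\Lambda$. If $\min\{\chi_x,\chi_y\}\le120\Lambda\Gamma$, then (5) follows from (3). Otherwise, set
$$\nu_x=\frac{2\Gamma}{\chi_x},\qquad\nu_y=\frac{2\Gamma}{\chi_y},\qquad m_p=\Big\lfloor\sqrt{\kappa_p/\chi_x}\Big\rfloor,\qquad m_q=\Big\lfloor\sqrt{\kappa_q/\chi_y}\Big\rfloor.$$
Then $\nu_x,\nu_y\le1/(60\Lambda)$ and $m_p,m_q\ge1$.

We work in the variables $\sqrt{\delta_x/\Gamma}\,x$ and $\sqrt{\delta_y/\Gamma}\,y$. In these variables, Assumptions 1–3 follow from these conditions:
$$\begin{gathered}p,q\text{ are convex, and are }\Gamma m_p^2\text{-smooth and }\Gamma m_q^2\text{-smooth};\\R\text{ is }\tfrac\Gamma2\text{-smooth};\qquad F\text{ is }(\tfrac{\nu_x}2,\tfrac{\nu_y}2)\text{-SCSC}.\end{gathered}\tag{9}$$

Define $\lambda\in(0,1)$ by $\lambda^{-1}-\lambda=10\sqrt{\nu_x\nu_y}$. Then
$$1-\lambda\le5\sqrt{\nu_x\nu_y},\qquad\lambda\ge0.9,\qquad\log(1/\lambda)\le6\sqrt{\nu_x\nu_y}.\tag{10}$$
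Fix a method with budget $(N_p,N_q,N_R)$, and let $J=\lfloor N_p/m_p+N_q/m_q\rfloor$.

**Step 2: The ladder.** For $w\in\mathbb R^{m-1}$, put $w_0=a/\sqrt m$, $w_m=a'/\sqrt m$ and
$$P_m(a,w,a')=\frac{\beta m^2}2\sum_{i=0}^{m-1}(w_i-w_{i+1})^2.$$
By Cauchy–Schwarz, $P_m-\frac\beta2(a-a')^2$ is a nonnegative quadratic form, and hence is convex. It vanishes when $w$ interpolates linearly between $w_0$ and $w_m$.

Let $n>J$ be large. Order the coordinates as
$$x=(x_0,w^0,x_1,\dots,w^{n-1},x_n),\qquad y=(y_0,v^0,y_1,\dots,v^{n-1},y_n),$$
where $w^j\in\mathbb R^{m_p-1}$ and $v^j\in\mathbb R^{m_q-1}$. Layer $j$ consists of $x_j,y_j$ and, if $j<n$, also $w^j,v^j$. Define
$$p_0=\sum_{j<n}P_{m_p}(x_j,w^j,x_{j+1}),\qquad q_0=\sum_{j<n}P_{m_q}(y_j,v^j,y_{j+1}),$$
$$\begin{aligned}R_0={}&\sum_{j<n}\Big[G(x_j,x_{j+1},y_j,y_{j+1})+\tfrac{\nu_x}2\|w^j\|^2-\tfrac{\nu_y}2\|v^j\|^2\Big]\\&+\tfrac12\sum_{j\le n}(\theta_xx_j^2-\theta_yy_j^2)+\zeta_xx_0+\zeta_yy_0.\end{aligned}$$
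We will choose $\theta_x\in[\nu_x,1]$ and $\theta_y\in[\nu_y,1]$. By Lemma 4(i), $F_0=p_0+R_0-q_0$ is then $(\nu_x,\nu_y)$-SCSC.

**Step 3: An approximate saddle point.** We have
$$\min_w\Big[P_{m_p}(a,w,a')+\tfrac{\nu_x}2\|w\|^2\Big]=\tfrac\beta2(a-a')^2+Z(a,a'),$$
where $Z$ is a quadratic form. Linear interpolation shows that $0\le Z\le\frac{\nu_x}2(a^2+a'^2)$, so $Z$ is $\nu_x$-smooth. The minimizer is linear in $(a,a')$. The same statements hold on the $y$ side.

Set $\bar x_j=\lambda^j/\sqrt{\nu_x}$ and $\bar y_j=\lambda^j/\sqrt{\nu_y}$, and complete $\bar z$ with these minimizers. For $j<n$, layer $j$ of $\bar z$ is $\lambda^j$ times layer $0$.

Let $0<j<n$. By Lemma 4(iii) and homogeneity, the ratio $\partial_{x_j}F_0(\bar z)/\bar x_j$ does not depend on $j$ or $n$. It equals $\theta_x$ plus three contributions.

- The bilinear terms contribute $(\bar y_{j+1}-\bar y_{j-1})/\bar x_j=-10\nu_x$.
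- The two $W$-terms contribute a difference of two values of $\partial_1W$, divided by $\bar x_j$. By (10), its absolute value is at most $\Lambda\frac{(1-\lambda)^2}\lambda\big(1+\sqrt{\nu_x/\nu_y}\big)\le\nu_x$.
- The two $Z$-terms contribute at most $\sqrt2(1+\lambda^{-1})\nu_x\le3\nu_x$ in absolute value.

Hence some $\theta_x\in[6\nu_x,14\nu_x]$ makes all these derivatives vanish. Since $(\bar x_{j-1}-\bar x_{j+1})/\bar y_j=10\nu_y$, the same argument gives $\theta_y\in[6\nu_y,14\nu_y]$. Choose $\zeta_x,\zeta_y$ to cancel the derivatives at $j=0$. Only the derivatives at $j=n$ remain, so
$$\|\nabla F_0(\bar z)\|\to0\quad\text{as }n\to\infty.\tag{11}$$

**Step 4: Hiding small coordinates.** To handle arbitrary randomized queries, we modify the instance so that small coordinates are indistinguishable from unused directions.

Let $0<\eta<1$. Choose $\rho\in(0,\eta)$ and a smooth $\psi:[0,\infty)\to[0,1]$ such that
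$$\psi=0\text{ on }[0,\rho],\qquad\psi=1\text{ on }[\eta,\infty),\qquad|t\psi'(t)|,\ |t^2\psi''(t)|\le\eta.$$
A sufficiently stretched smooth step in the variable $\log t$ has these properties. If $r$ is the norm of a group of coordinates and $\sigma>0$, write
$$[f_0,f_1]_{\sigma r}=f_0+\psi(\sigma r)(f_1-f_0).$$
Suppose that $f_0,f_1$ have Lipschitz gradients, and that
$$|f_1-f_0|=\mathcal O(r^2),\qquad\|\nabla(f_1-f_0)\|=\mathcal O(r)\qquad\text{wherever }\sigma r\ge\rho.\tag{12}$$
The gradient and Hessian of $\psi(\sigma r)$ have norms at most $\eta/r$ and $\eta/r^2$. The product rule therefore gives, almost everywhere,
$$\nabla^2[f_0,f_1]_{\sigma r}=(1-\psi)\nabla^2f_0+\psi\nabla^2f_1+\mathcal O(\eta).\tag{13}$$
In Steps 4 and 5, implied constants may depend on the ladder, but not on $\eta$, $\rho$ or the ambient dimension.

*The composites.* In $p_0$, replace each summand $f_1=\frac{\beta m_p^2}2(w_i-w_{i+1})^2$ by $[f_0,f_1]_r$. Here $f_0=\beta m_p^2(w_i^2+w_{i+1}^2)$, and $r$ is the norm of the two coordinates involved. Note that $\nabla^2f_0\succeq\nabla^2f_1$.

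The sum of all the functions $f_0$ has the form $\frac12\sum_\xi c_\xi\xi^2$ over the coordinates $\xi$, with $c_\xi\le K_p:=4\beta m_p^2$. For each coordinate, add $[\frac12(K_p-c_\xi)\xi^2,0]_{|\xi|}$. By (13), the resulting function $p_1$ satisfies
$$\nabla^2p_0-\mathcal O(\eta)\mathbf I\preceq\nabla^2p_1\preceq(K_p+\mathcal O(\eta))\mathbf I.$$
Define $K_q$ and $q_1$ in the same way.

*The coupling.* Call $g$ admissible if $\frac\beta2(a-a')^2+g-\frac\beta2(b-b')^2$ is convex-concave. The functions $G$,
$$G_1=G(a,0,b,0)+\tfrac\Lambda2(a'^2-b'^2),\qquad G_0=\tfrac\Lambda2(a^2+a'^2-b^2-b'^2)$$
are $\Lambda$-smooth and admissible. For $G_1$, convexity holds because $\Phi(a,0,b,0)-\frac12a^2$ is convex in $a$ by Lemma 4(i), and $\frac12a^2-\beta aa'+\frac{\beta+\Lambda}2a'^2$ is convex. Concavity is symmetric.

Replace each copy of $G$ in $R_0$ by
$$\tilde G=\big[\,[G_0,G_1]_{\|(a,b)\|/\rho}\,,\ G\,\big]_{\|(a',b')\|}.$$
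The inner bracket satisfies (12) by homogeneity. It differs from $G_1$ by $\mathcal O(\rho^2)$ in value and by $\mathcal O(\rho)$ in gradient. By Lemma 4(ii), $G-G_1$ and its gradient vanish on $\{a'=b'=0\}$. So the outer bracket also satisfies (12). By (13), the Hessian of $\tilde G$ is within $\mathcal O(\eta)$ of a convex combination of the Hessians of $G_0,G_1,G$.

Near the origin, each coordinate $\xi$ of $x$ now has a quadratic term $\frac12c'_\xi\xi^2$ in the coupling, with $0\le c'_\xi\le3\Lambda$. Add $[\frac12(3\Lambda-c'_\xi)\xi^2,0]_{|\xi|}$, and subtract the analogous terms for $y$. Call the result $R_1$. Each coordinate occurs in at most two links, so $R_1$ is $(6\Lambda+\mathcal O(\eta))$-smooth. Admissibility gives
$$\nabla^2_{xx}R_1+\nabla^2p_0\succeq(\nu_x-\mathcal O(\eta))\mathbf I,$$
and the analogous bound in $y$. All modifications in this step change gradients by $\mathcal O(\eta)$.

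Call a coordinate **tiny** if its absolute value is below $\rho^2/2$. The construction has two local properties.

- **(a)** If a coordinate $\xi$ of $x$ and its neighbors in the ordering are tiny, then $p_1$ depends on $\xi$ only through the summand $\frac{K_p}2\xi^2$. The same holds for $q_1$, with $K_q$.
- **(b)** Suppose that $x_i,y_i$ are tiny for all $i>j$. Then $R_1$ depends on each of them, and on each tiny entry of any $w^i$ or $v^i$, only through the summand $\pm\frac{3\Lambda}2\xi^2$. The sign is $+$ for coordinates of $x$ and $-$ for coordinates of $y$.

**Step 5: Embedding.** Let $\mathbf U_x,\mathbf U_y$ have $d$ rows and orthonormal columns, one column for each coordinate of the ladder. On $\mathbb R^d\times\mathbb R^d$, define
$$p_2(x)=p_1(\mathbf U_x^\top x)+\tfrac{K_p}2\big(\|x\|^2-\|\mathbf U_x^\top x\|^2\big),$$
$$R_2(x,y)=R_1(\mathbf U_x^\top x,\mathbf U_y^\top y)+\tfrac{3\Lambda}2\big(\|x\|^2-\|\mathbf U_x^\top x\|^2-\|y\|^2+\|\mathbf U_y^\top y\|^2\big).$$
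The final instance is
$$p=\Big[p_2,\tfrac{K_p}2\|x\|^2\Big]_{\rho\eta\|x\|}+\sqrt\eta\,\|x\|^2,$$
$$R=\Big[R_2,\ \tfrac{3\Lambda}2(\|x\|^2-\|y\|^2)+\langle\nabla R_2(0),z\rangle\Big]_{\rho\eta\|z\|},$$
with $q$ defined like $p$.

These brackets satisfy (12) and change nothing at points of norm at most $1/\eta$. At points of norm above $1/\rho$, the functions depend on no columns except those of $x_0,y_0$. Both entries of each bracket satisfy the Hessian bounds of Step 4, with $p_0,q_0$ composed with $\mathbf U_x^\top,\mathbf U_y^\top$. Hence (13) gives (9) for all small $\eta$.

Identify $\bar z$ with its embedded copy. Then $\|\nabla F(\bar z)\|\le\|\nabla F_0(\bar z)\|+\mathcal O(\sqrt\eta)$. Let $\bar z_{>J}$ be the part of $\bar z$ in the layers above $J$. As $n\to\infty$, the ratio $\|\bar z_{>J}\|_\mu/\|\bar z\|_\mu$ tends to $\lambda^{J+1}$. By (11) and strong monotonicity, we can choose $n$ large and then $\eta$ small so that
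$$\|\bar z_{>J}\|_\mu\ge0.8\lambda^J\|\bar z\|_\mu,\qquad\|z^*-\bar z\|_\mu\le0.1\lambda^J\|\bar z\|_\mu.$$
Decrease $\eta$ further, so that any vector of tiny ladder coordinates has $\mu$-norm at most $0.1\lambda^J\|\bar z\|_\mu$. Then every $z$ whose coordinates in the layers above $J$ are tiny satisfies
$$\|z-z^*\|_\mu\ge0.6\lambda^J\|\bar z\|_\mu>\tfrac12\lambda^J\|z^*\|_\mu.\tag{14}$$
For small $\eta$, (14) also holds whenever $\|z\|>1/\rho$.

**Step 6: The progress of the method.** We use the random rotation argument of Woodworth & Srebro (2016) and Carmon et al. (2020). Draw $\mathbf U_x,\mathbf U_y$ independently and uniformly.

Consider a simulated run that maintains a current rung $j$ and a set of active coordinates. Initially $j=0$, and only $x_0,y_0$ are active.

- A call to $\nabla p$ activates the next coordinate of $x$.
- A call to $\nabla q$ activates the next coordinate of $y$.
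- A call to $\nabla R$ activates nothing.
- When $x_{j+1}$ or $y_{j+1}$ becomes active, activate both, together with all earlier coordinates, and increase $j$ by one.

After these activations, answer the query using the formulas of Step 5 with all inactive columns replaced by zero.

Each increase of $j$ consumes $m_p$ calls to $\nabla p$ or $m_q$ calls to $\nabla q$. Thus $j\le J$ throughout, and the layers above $J$ stay inactive.

Call a query *good* if its norm exceeds $1/\rho$, or if all its coordinates that were inactive before the call are tiny. By (a), (b) and Step 5, the simulated answer to a good query is the true answer. Define a good output in the same way.

Condition on the random seed and on the columns activated so far. The next simulated query is then fixed. Each inactive column is uniform on a unit sphere in a subspace of dimension at least $d-D$, where $D$ is the number of ladder coordinates. If the query has norm at most $1/\rho$, concentration on the sphere shows that a given inactive coordinate fails to be tiny with probability at most $2\exp(-(d-D)\rho^6/8)$. The same holds for the output.

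Choose $d$ so large that
$$2D(N_p+N_q+N_R+1)\exp\big(-(d-D)\rho^6/8\big)\le0.1.$$
With probability at least $0.9$, all queries and the output are good. The simulated and true runs then coincide, and the output satisfies (14). By averaging, there is a fixed instance on which (14) holds with probability at least $0.9$.

If the method meets the requirement of Definition 1, it follows that $\lambda^J\le2\varepsilon\le\sqrt\varepsilon$. We have $m_p\ge\frac12\sqrt{\kappa_p/\chi_x}$ and $m_q\ge\frac12\sqrt{\kappa_q/\chi_y}$. Together with (10), this gives
$$\frac12\log\frac1\varepsilon\le J\log\frac1\lambda\le\frac{12\Gamma}{\sqrt{\chi_x\chi_y}}\Big(\frac{N_p}{m_p}+\frac{N_q}{m_q}\Big)\le24\Gamma\Big(\frac{N_p}{\sqrt{\chi_y\kappa_p}}+\frac{N_q}{\sqrt{\chi_x\kappa_q}}\Big).\qquad∎$$

**Remark 1.** The numbers $D$ and $\rho$ do not depend on $N_R$. With the other parameters fixed, this construction therefore withstands a number of calls to $\nabla R$ that is exponential in the dimension.

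## B Bilinear Saddle Point Problems

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $R(x,y)=R_x(x)+\langle x,\mathbf By\rangle-R_y(y)$, where $R_x,R_y$ need not be convex. Then a deterministic method reaches accuracy $\varepsilon$ with*
$$\mathcal O\big(\sqrt{\kappa_p}\log\tfrac1\varepsilon\big),\qquad\mathcal O\big(\sqrt{\kappa_q}\log\tfrac1\varepsilon\big),\qquad\mathcal O\big(\kappa_R\log\tfrac1\varepsilon\big)$$
*calls to $\nabla p$, $\nabla q$ and $\nabla R$ respectively. In particular, this holds for every quadratic $R$.*

*Proof.* Calls to $\nabla R$ at $(x,0)$, $(0,y)$ and $(0,0)$ give $\nabla R_x(x)$, $\nabla R_y(y)$, $\mathbf By$ and $\mathbf B^\top x$.

We repeat Appendix A.2 with types $(P,Q,T)$. Keep the first two conditions in the definition of a type. Replace the last two by the requirement that $R$ has the stated form, with $T$-smooth $R_x,R_y$ and $\|\mathbf B\|^2\le T$. The rescaled problem has type $(\kappa_p,\kappa_q,\kappa_R^2)$.

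Use Algorithm 1 with $f(x)=F(x,0)-\frac12\|x\|^2$. This function is convex. Because the interaction is bilinear, $H=F-f$ is $(1,1)$-SCSC, whatever the defects.

In $\mathcal A^k$, the variables in $p,q,R_x,R_y$ are multiplied by $\alpha$, and $\mathbf B$ becomes $\alpha\mathbf B$. The regularization in Lemma 2 divides the type by at least $16$. The proof of Lemma 2 therefore gives a reduction that divides all of $P,Q,T$ by $K^2$ at cost $\mathcal O(K)$.

Lemma 3 applies to $p$ and $q$ unchanged. It applies to $R$ once $T\le2^{-8}$, with $A=B=T$ in the quadratic replacement. Indeed, the change in the objective is then convex-concave, and its smoothness constant is at most $2T+\sqrt T\le\frac18$.

Apply the reduction until all three terms are small, invoking Lemma 3 as each becomes small. The calls per step are $\mathcal O(\sqrt{\kappa_p})$, $\mathcal O(\sqrt{\kappa_q})$ and $\mathcal O(\kappa_R)$. ∎
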